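# Beating the Factor K in Shortest Path Routing with K Additive QoS Constraints Requires Polynomially Many Link Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*— Link-state protocols forward packets along the shortest paths of a link metric. In a network with $K$ additive QoS weights, one easily computed metric is known to route every feasible demand within a factor $K$ of its constraints. An operator may also optimize the metric globally, run many metrics side by side, and let a source concatenate $r$ shortest paths. We study the worst-case value of these options for fixed $K$ and $r$, and obtain the following results. (1) For every $K\ge2$ and $\eta>0$ there are a constant $c>0$ and arbitrarily large undirected $n$-vertex networks in which the factor $(1-\eta)K$ cannot be achieved with fewer than $n^{c}$ metrics. The metrics may be arbitrary and asymmetric, and each of them serves at most a fraction $n^{-c}$ of the demands. (2) For routes with $r<K$ segments, the same holds with the factor $(1-\eta)K/r$. (3) A constant number of linear metrics, with coefficients independent of the network, achieve the factor $(1+\eta)(1+\sqrt{K/r})^2$ with $r$ segments. The exponent $c$ is small and depends on $K$, $r$ and $\eta$.**

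Keywords: QoS routing, multiple additive constraints, multi-topology routing, segment routing, lower bounds.

## I. Introduction

The multi-constrained path problem asks for a path that respects $K$ additive Quality-of-Service (QoS) constraints, such as bounds on delay, cost and jitter. It is NP-hard already for $K=2$ [17]. Xue, Sen, Zhang, Tang and Thulasiraman [18] gave two kinds of algorithms for it. The first, K-Approx, gives each link the largest of its $K$ normalized weights as its length and routes along shortest paths. It exceeds the constraints by a factor of at most $K$, and an unmodified protocol such as OSPF can run it. The second kind achieves the factor $1+\epsilon$ for constant $K$, but its output need not be a shortest path. As [18] points out, deploying it requires changes to the routing infrastructure.

Running time no longer separates the two kinds, since Ashvinkumar [2] has given a near-linear time approximation scheme for constant $K$. What remains is whether *shortest path protocols* can deliver a better guarantee than $K$.

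There are good reasons to expect that they can. K-Approx sets the length of a link by looking at that link alone, whereas an operator can optimize all lengths together. Multi-topology OSPF [15] runs several metrics at once, so a demand needs only one of them to be suitable. Segment routing [6] lets a source concatenate a few shortest paths. Huin, Martin and Leguay [8] design multiple topologies for QoS constraints, and Luttringer *et al.* [12] compute delay constrained routes with few segments.

The negative results that we are aware of are much more limited. The loss incurred by a linear combination of the weights has been understood since Jaffe [9]. Sobrinho [16] characterized the path measures for which Dijkstra-type hop-by-hop routing is optimal. Bodwin [4] and Cizma and Linial [5] studied which path systems are exactly the shortest paths of one metric. Closest to our work, Komech, Kupavskii *et al.* [11] showed that routing by a single composite metric cannot always satisfy all demands, even when each has a feasible path. These results leave open whether a moderate number of well chosen metrics can come within $1+\epsilon$ of all constraints.

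We show that they cannot even improve on K-Approx by a fixed margin. Our contributions, for constant $K$, $r$ and $\eta>0$, are as follows. (1) We construct undirected networks in which $n^{\Omega(1)}$ arbitrary metrics are needed to reach the factor $(1-\eta)K$. (2) We prove the same bound for routes with $r<K$ segments and the factor $(1-\eta)K/r$. (3) We give a simple scheme that attains $(1+\eta)(1+\sqrt{K/r})^2$ with $r$ segments and a constant number of metrics. The ratio of $(1+\sqrt{K/r})^2$ to $K/r$ is at most $4$ for $r\le K$, and it tends to $1$ as $K/r$ grows. Thus, over the whole range from a sufficiently large constant up to a small power of $n$, the number of metrics hardly affects the worst-case guarantee, while the number of segments determines it. Table I lists the bounds.

TABLE I. WORST-CASE FACTORS OF SHORTEST PATH ROUTING

| source | metrics | segments | factor |
|---|---|---|---|
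| Xue *et al.* [18] | one | $1$ | at most $K$ |
| Komech *et al.* [11] | one | $1$ | more than $1$ |
| Theorem 4.1 | fewer than $n^c$, arbitrary | $1$ | more than $(1-\eta)K$ |
| Theorem 4.1 | fewer than $n^c$, arbitrary | $r<K$ | more than $(1-\eta)K/r$ |
| Theorem 3.1 | a constant number, linear | $r$ | at most $(1+\eta)(1+\sqrt{K/r})^2$ |
| trivial | one for each pair | $1$ | $1$ |

Section II defines the model. Section III presents the routing scheme. Section IV proves the lower bound, which is our main result. Section V concludes.

## II. Definition of Problems and Notations

A *network* is a graph $G=(V,E,\omega_1,\dots,\omega_K)$ with $n$ vertices and nonnegative edge weights. For a walk $p$, $\omega_k(p)$ is the sum of $\omega_k$ over its edges, and $\omega(p)$ is the vector of these $K$ sums. As in [18], the weights are scaled so that all constraints have a common bound $W>0$. A *demand* is an ordered pair $(s,t)$. It is *feasible* if some $s$–$t$ path $p$ has $\omega_k(p)\le W$ for all $k$.

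*Definition 2.1 (Metric):* A *metric* $\ell$ assigns a length in $(0,\infty]$ to every *arc*, that is, to each direction of each edge. An *$\ell$-shortest path* is a path whose length is finite and minimum among all paths with the same first and last vertex.

A metric may depend on the entire network and on the demands. If there are several shortest paths, any of them may be used. Both conventions make a lower bound stronger.

*Definition 2.2 (Route):* An *$r$-segment route* over metrics $\ell_1,\dots,\ell_q$ is a walk
$$p_1e_1p_2\cdots e_{r-1}p_r,$$
where each $p_i$ is a shortest path for one of the metrics and each $e_i$ is a single edge or is empty. A segment $p_i$ may have no edges.

The edges $e_i$ model the explicitly named links of segment routing. A $1$-segment route is an ordinary shortest path.

*Definition 2.3 (Service):* A set of metrics *$(\alpha,r)$-serves* a demand $(s,t)$ if some $r$-segment route $p$ from $s$ to $t$ over these metrics has $\omega_k(p)\le\alpha W$ for all $k$.

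In these terms, the metric of K-Approx $(K,1)$-serves every feasible demand [18, Theorem 3.1].

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. In whichever space is under discussion, $u$ is the unit vector with equal positive entries and $\mathbf J=uu^{\top}$. The all-ones vector is $\mathbf 1$.

## III. A Simple Routing Scheme with r Segments

Fix $0<\epsilon\le1$ and let $\theta=\sqrt{K/r}$. Let $\Lambda$ be the set of vectors in $\mathbb R^K$ whose entries are integer powers of $1+\epsilon$ between $\epsilon/(r\theta)$ and $(1+\epsilon)(1+2/\theta)$. Each $\lambda\in\Lambda$ defines the metric $e\mapsto\lambda\cdot\omega(e)$. Edges with $\omega(e)=0$ can be given a sufficiently small positive length, because the analysis holds for every way of breaking ties.

Algorithm 1 converts a feasible path into an $r$-segment route. We scale the weights so that $W=1$. Step_2 uses the familiar trade-off between two objectives in a weighted sum [13]. Step_3 is the rounding method of Beck and Fiala [3] and Karp *et al.* [10].

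**Algorithm 1** Segment$(G,p,r,\epsilon)$

- **Step_1** Write $p=p_1e_1\cdots e_{r-1}p_r$ with $\|\omega(p_j)\|_1\le\theta^2$, by repeatedly cutting off a longest such prefix and the following edge. Let $z_j=\omega(p_j)+(\epsilon/r)\mathbf 1$.
- **Step_2** For each $j$ and each $\lambda\in\Lambda$, compute a shortest path between the ends of $p_j$. Let $X_j$ consist of the resulting weight vectors $x$ with $\|x\|_1\le B:=(1+\epsilon)\theta(1+\theta)$. Find a convex combination $\bar x_j$ of $X_j$ with $\bar x_j\le(1+\epsilon)(1+\theta)z_j$.
- **Step_3** Choose $x_j\in X_j$ with $\sum_jx_j\le\sum_j\bar x_j+B\mathbf 1$. Replace each $p_j$ by the path with weight vector $x_j$.

*Theorem 3.1:* In every directed or undirected network, the $O(\epsilon^{-1}\log(2Kr/\epsilon))^K$ metrics of $\Lambda$ $(\alpha,r)$-serve every feasible demand, where $\alpha=(1+\epsilon)^2(1+\sqrt{K/r})^2$.

PROOF. In Step_1, each prefix together with its following edge has total weight more than $\theta^2=K/r$. Since $\|\omega(p)\|_1\le K$, at most $r$ pieces are needed.

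For Step_2, by the separation theorem it suffices to find, for each probability vector $\mu$, some $x\in X_j$ with $\mu\cdot x\le(1+\epsilon)(1+\theta)a$, where $a=\mu\cdot z_j\in[\epsilon/r,2]$. Let $\lambda^*=\mu+(a/\theta)\mathbf 1$, and round its entries up to obtain $\lambda\in\Lambda$. The weight vector $x$ of the shortest path for $\lambda$ satisfies
$$\mu\cdot x+\frac a\theta\|x\|_1\le\lambda\cdot x\le(1+\epsilon)\lambda^*\cdot\omega(p_j)\le(1+\epsilon)(1+\theta)a.\tag{1}$$
This gives both the required inequality and $\|x\|_1\le B$.

For Step_3, let $\xi_{j,x}$ be the coefficients of the convex combinations. Suppose that $f>0$ of them are fractional and that these belong to $g$ indices $j$. Then $f\ge2g$. Call coordinate $k$ *closed* from the first moment at which the sum of $x_k(1-\xi_{j,x})$ over the fractional coefficients is at most $B$. Summed over all $k$, these quantities are at most $B(f-g)$. Hence fewer than $f-g$ coordinates are not closed.

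We can therefore change the fractional coefficients, keeping the $g$ sums $\sum_x\xi_{j,x}$ and all unclosed coordinates of $\sum\xi_{j,x}x$ fixed, until another coefficient becomes $0$ or $1$. Repeat until none is fractional. A coordinate is constant until it closes, and grows by at most $B$ afterwards.

Every weight of the final route, including the edges $e_j$, is at most $(1+\epsilon)^2(1+\theta)+B\le(1+\epsilon)^2(1+\theta)^2$. □

## IV. A Lower Bound for Polynomially Many Metrics

*Theorem 4.1:* Let $1\le r<K$ be integers and let $0<\eta<1$. There is a constant $c>0$ such that, for infinitely many $n$, there exist a connected simple undirected network with $n$ vertices and $K$ weights, a bound $W$, and a nonempty list of feasible demands with the following property. Any $q$ metrics $((1-\eta)K/r,\ r)$-serve at most a fraction $qn^{-c}$ of the demands.

The difficulty is that a metric has a free parameter for every arc and needs to serve only a tiny fraction of the demands. If a few arcs carry all the tempting wrong routes of these demands, the metric can simply make those arcs long.

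We build the network from many small expanders, called clusters, whose edges each load a single weight. Every demand gets a planted path that loads all $K$ weights equally and samples many random cluster edges. The path also visits many clusters twice, once before the sampling and once after it. The shortcut between two such visits has slightly fewer edges than the sample, but puts its whole load on one weight. A metric can make all these shortcuts long, for a noticeable fraction of the demands, only by making typical cluster edges long. Then the sampled edges are long as well.

### A. The Network

Choose an integer $L\ge20$ such that $\epsilon=1/L\le\eta/18$. Let $d=4L^4$. Choose an even integer $\Delta$ so large that
$$\lambda:=2/\sqrt\Delta\le\epsilon/100,\qquad(2d+3)^L\le\Delta^{\epsilon/4}.\tag{2}$$
Put $\delta=\lambda^4/(2K)$, $\nu=rK(L+2)$ and $\tau=\nu KL$. Fix $\gamma>0$ with
$$2\gamma\tau\le\epsilon/4,\qquad\gamma\ln\Delta<\min\{\epsilon\delta,\ \epsilon^2/(10K)\}.\tag{3}$$
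All of these are constants. Asymptotic notation refers to an integer $N\to\infty$. Define
$$D=\log_\Delta N,\qquad h=\Big\lceil\frac{(1+7\epsilon)D}{KL}\Big\rceil,\qquad H=\lceil(1+\epsilon)D\rceil.$$

Let $F$ be a set of $N$ *positions* and let $\Gamma$ be a set of $N^{3\tau}$ elements. We use $\Delta/2$ *heavy*, $d/2$ *light* and $d/2$ *base* generators. Each generator acts as a permutation of $F$. Each base generator also acts as a permutation of $\Gamma$, while the others fix $\Gamma$ pointwise.

A *letter* is a generator or its inverse. A word is *reduced* if no letter is followed by its inverse. Heavy letters have *cost* $1$ and the other letters have cost $\epsilon$. A position is *clean* if no nonempty reduced word of cost at most $(1-\epsilon)D$ fixes it.

We use Friedman's theorem [7]. For fixed even $b\ge4$ and $\xi>0$, it states that the $b$-regular graph formed by $b/2$ independent uniform permutations has, with probability $1-o(1)$, all nontrivial adjacency eigenvalues of absolute value at most $2\sqrt{b-1}+\xi$.

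*Lemma 4.2:* For large $N$ the permutations can be chosen so that the following hold.

1. The transition matrix $\mathbf P$ of a random heavy letter on $F$ satisfies $\|\mathbf P-\mathbf J\|\le\lambda$.
2. The transition matrices of a random light letter on $F$ and of a random base letter on $\Gamma$ are within $\epsilon^2$ of $\mathbf J$ in norm.
3. At most a fraction $N^{-\epsilon/2}$ of the positions are not clean.

PROOF. Choose all permutations independently and uniformly. Friedman's theorem gives the first two properties with probability $1-o(1)$.

A word of cost at most $(1-\epsilon)D$ has at most $LD$ letters. By (2), the number of such words is at most
$$(2d+2)^{LD}\Delta^{(1-\epsilon)D}\le N^{1-3\epsilon/4}.$$
Expose the trajectory of a given position under a given reduced word, one letter at a time. Until a position repeats, every letter exposes a new value of a permutation. So a repetition occurs with probability $O(D^2/N)$. A union bound and Markov's inequality give the third property with probability $1-o(1)$. □

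Fix such permutations. For $k=1,\dots,K$, *layer* $k$ is a multigraph on its own copy of $\Gamma\times F$. For every vertex and every generator, it has an edge from the vertex to its image. The weight $\omega_k$ of this edge is the cost of the generator, and its other weights are $0$. The sets $\{x\}\times F$ are the *clusters* of the layer. Heavy and light edges stay inside clusters. The layers have $n_0=KN^{3\tau+1}$ vertices in total.

A *step* follows a base letter, then a light letter, then a heavy letter. A *leg* is a walk of $h$ steps in one layer. A *random leg* has a uniform first vertex and independent uniform letters. Each of its vertices is uniformly distributed in the layer.

A *random block* is a list of $K(L+2)$ legs. For each layer it contains:

- $L$ independent random legs, called *test legs*;
- an *entry leg* and an *exit leg*. These are random legs with the same first cluster and the same base letters. Their first positions, light letters and heavy letters are independent.

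The block lists all entry legs first, then all test legs, then all exit legs. For $1\le j\le h$, let $a_{k,j}$ and $b_{k,j}$ be the vertices reached after $j$ steps of the entry leg and of the exit leg in layer $k$. They lie in the same cluster.

Algorithm 2 completes the construction. The notion of a separated candidate is defined in Subsection C.

**Algorithm 2** Build-Network$(K,r,\eta,N)$

- **Step_1** Construct the $K$ layers.
- **Step_2** Draw $T=\lfloor n_0N^\gamma\rfloor$ independent *candidates*. A candidate is a list of $r$ independent random blocks, and so has $\nu$ legs.
- **Step_3** Keep the candidates that are separated and visit only clean positions.
- **Step_4** For each kept candidate, join the end of each leg to the start of the next by a new edge, called a *jump*, with weight vector $(D/\tau)\mathbf 1$. The legs and jumps form the *planted path* of the candidate. Its two ends form a demand.

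The jumps of a planted path add at most $\nu D/\tau=\epsilon D/K$ to each weight. For large $N$, every weight of a planted path is therefore at most
$$r(L+2)h(1+2\epsilon)+\epsilon D/K\le W:=(1+15\epsilon)\,rD/K.\tag{4}$$
Thus all demands are feasible. Call a walk *cheap* if all its weights are at most $(1-3\epsilon)D$. Since $(1-18\epsilon)(1+15\epsilon)\le1-3\epsilon$, every walk whose weights are at most $(1-\eta)(K/r)W$ is cheap.

### B. Few Blocks Are Shortest Paths

In this subsection, $\ell$ assigns finite positive lengths to the heavy arcs. The *test length* of a block is the total length of the heavy arcs on its test legs. A block is *$\ell$-admissible* if, for all $k$ and $j$, every walk of $H$ heavy arcs from $a_{k,j}$ to $b_{k,j}$ has length at least the test length.

If a block, with the jumps between its legs, is a shortest path for some metric extending $\ell$, then it is $\ell$-admissible. This is because all test legs lie between $a_{k,j}$ and $b_{k,j}$.

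The *loss* of a set of heavy arcs is the average of $1-e^{-\ell}$ over the set. The loss of a cluster or layer is the loss of its heavy arcs. Unlike the average length, the loss is insensitive to a few very long arcs.

*Lemma 4.3:* Let $N$ be large, and let a cluster have loss $\sigma\le\lambda^4$. For at least half of the ordered pairs $(a,b)$ of its vertices, some walk of $H$ heavy arcs from $a$ to $b$ has length at most $(1+\epsilon)\sigma H+\ln8$.

PROOF. Let $\mathbf M(a,b)$ be the sum of $e^{-\ell}/\Delta$ over the heavy arcs from $a$ to $b$, and let $\mathbf E=\mathbf P-\mathbf M$. Entrywise, $0\le\mathbf E\le\mathbf P$. The row sums and the column sums of $\mathbf E$ lie in $[0,1]$ and have mean $\sigma$.

At most a fraction $\lambda^2$ of the rows have sum above $\lambda^2$. Restricted to these rows, $\mathbf J$ has norm at most $\lambda$, so $\mathbf P$, and hence $\mathbf E$, has norm at most $2\lambda$. The same holds for columns. The rest of $\mathbf E$ has row and column sums at most $\lambda^2$, and so has norm at most $\lambda^2$. Therefore
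$$\|\mathbf M-\mathbf J\|\le6\lambda.\tag{5}$$

Next we locate an eigenvalue of $\mathbf M$ near $1-\sigma$. Put
$$\mathbf Q=(\mathbf I-\mathbf J)\mathbf M(\mathbf I-\mathbf J),\quad x=-(\mathbf I-\mathbf J)\mathbf Eu,\quad y=-(\mathbf I-\mathbf J)\mathbf E^{\top}u.$$
Then $\mathbf Mu=(1-\sigma)u+x$, and $\mathbf Mv=(y^{\top}v)u+\mathbf Qv$ for $v\perp u$. We have $\|\mathbf Q\|\le6\lambda$ and $\|x\|^2,\|y\|^2\le\sigma$. As $\mathbf E$ is nonnegative,
$$y^{\top}x=(\mathbf E^{\top}u)^{\top}\mathbf Eu-\sigma^2\ge-\sigma^2.$$
For $z\in[1/2,2]$, the matrix $(z\mathbf I-\mathbf Q)^{-1}$ has norm at most $3$ and differs from $z^{-1}\mathbf I$ by at most $36\lambda$ in norm. The continuous function
$$z\mapsto1-\sigma+y^{\top}(z\mathbf I-\mathbf Q)^{-1}x$$
thus takes values within $4\sigma$ of $1$. It has a fixed point $\rho$ with $|\rho-1|\le4\sigma$ and
$$\rho\ge1-\sigma-2\sigma^2-36\lambda\sigma\ge e^{-(1+\epsilon)\sigma}.\tag{6}$$

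The vectors $\phi=u+(\rho\mathbf I-\mathbf Q)^{-1}x$ and $\psi=u+(\rho\mathbf I-\mathbf Q^{\top})^{-1}y$ are right and left eigenvectors of $\mathbf M$ for $\rho$. Each differs from $u$ by a vector orthogonal to $u$ of norm at most $3\lambda^2$. So the projection $\Pi=\phi\psi^{\top}/(\psi^{\top}\phi)$ satisfies $\|\Pi-\mathbf J\|_F\le7\lambda^2$. With (5), this gives $\|\mathbf M-\rho\Pi\|\le7\lambda\le8\lambda\rho$.

Since $\mathbf M^H=\rho^H\Pi+(\mathbf M-\rho\Pi)^H$, we obtain
$$\|\rho^{-H}\mathbf M^H-\mathbf J\|_F\le7\lambda^2+\sqrt N(8\lambda)^H\le1/4.\tag{7}$$
The last inequality holds because $N(8\lambda)^{2H}\le(256^{1+\epsilon}\Delta^{-\epsilon})^D\to0$, by (2).

By (7), at least three quarters of the pairs have $\mathbf M^H(a,b)\ge\rho^H/(2N)$. By Markov's inequality, at least three quarters have $\mathbf P^H(a,b)\le4/N$. For a pair with both properties, the average of $e^{-\text{length}}$ over the walks of $H$ heavy arcs from $a$ to $b$ equals $\mathbf M^H(a,b)/\mathbf P^H(a,b)\ge\rho^H/8$. The lemma follows from (6). □

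The next proof uses the standard operator bounds for walks on expanders, which go back to Ajtai, Komlós and Szemerédi [1].

*Lemma 4.4:* For large $N$ and every $\ell$, a random block is $\ell$-admissible with probability at most $N^{-\gamma}$.

PROOF. Admissibility does not change when $\ell$ is scaled. We may therefore assume that the set of all heavy arcs has loss exactly $\delta$. Let $\delta_k$ be the loss of layer $k$, so that $\sum_k\delta_k=K\delta\le1/2$. Put $\ell^*=(1+4\epsilon)\delta D$.

*The test length is likely to exceed $\ell^*$.* In layer $k$, let $\mathbf A$ be the transition matrix of a base letter followed by a light letter. It preserves the space of functions that are constant on clusters, and also the orthogonal complement of that space. On the first space it acts as the base walk on $\Gamma$. On the second, the light letter contracts norms by $\epsilon^2$. Hence $\|\mathbf A-\mathbf J\|\le\epsilon^2$. So $\mathbf A=\mathbf S\mathbf U\mathbf S$, where
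$$\mathbf S=\mathbf J+\epsilon(\mathbf I-\mathbf J),\qquad\mathbf U=\mathbf J+\epsilon^{-2}(\mathbf A-\mathbf J),\qquad\|\mathbf U\|\le1.$$

Define $\mathbf M$ as in Lemma 4.3, now on the whole layer. Then $\|\mathbf M\|\le1$ and $u^{\top}\mathbf Mu=1-\delta_k$. The components of $\mathbf Mu$ and $\mathbf M^{\top}u$ orthogonal to $u$ have norm at most $\sqrt{\delta_k}$. Consequently,
$$\|\mathbf S\mathbf M\mathbf S\|\le\left\|\begin{pmatrix}1-\delta_k&\epsilon\sqrt{\delta_k}\\ \epsilon\sqrt{\delta_k}&\epsilon^2\end{pmatrix}\right\|\le1-(1-\epsilon)\delta_k.\tag{8}$$
The second inequality follows from $2\sqrt{\delta_k}\,\alpha\beta\le\delta_k\alpha^2+\beta^2$.

If $Y$ is the length of the heavy arcs on a random leg, then
$$\mathbb E\,e^{-Y}=u^{\top}(\mathbf A\mathbf M)^hu\le\|\mathbf S\mathbf M\mathbf S\|^h\le e^{-(1-\epsilon)\delta_kh}.$$
The test legs are independent, and $(1-\epsilon)KLh\ge(1+5\epsilon)D$. Markov's inequality gives
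$$\Pr[\text{test length}\le\ell^*]\le e^{\ell^*-(1-\epsilon)\delta KLh}\le e^{-\epsilon\delta D}.\tag{9}$$

*A shortcut of length at most $\ell^*$ is likely to exist.* Choose a layer $k$ with $\delta_k\le\delta$. Call a triple $(x,a,b)\in\Gamma\times F\times F$ *good* if some walk of $H$ heavy arcs from $(x,a)$ to $(x,b)$ has length at most $\ell^*$. At least a fraction $\epsilon/(1+\epsilon)$ of the clusters have loss at most $(1+\epsilon)\delta\le\lambda^4$. For large $N$ we have $(1+\epsilon)^2\delta H+\ln8\le\ell^*$. By Lemma 4.3, at least a fraction $\epsilon/3$ of the triples are good.

The entry leg and the exit leg together perform a Markov chain on triples, started from the uniform distribution. Its transition matrix is within $\epsilon^2$ of $\mathbf J$. Indeed, on functions of $x$ alone it acts as the base walk, and on their orthogonal complement the two independent light letters contract norms by $\epsilon^2$.

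After the columns of the good triples are set to zero, this matrix has norm at most $\sqrt{1-\epsilon/3}+\epsilon^2\le1-\epsilon/10$. Therefore
$$\Pr[\text{no step reaches a good triple}]\le e^{-\epsilon h/10}\le e^{-\epsilon^2D/(10K)}.\tag{10}$$

An admissible block lies in one of the events of (9) and (10). By (3), their total probability is at most $N^{-\gamma}$ for large $N$. □

Lemma 4.4 concerns lengths fixed in advance. We now let the lengths depend on the candidates.

*Lemma 4.5:* With probability $1-o(1)$, for every $\ell$ at most $n_0\ln^2N$ of the $rT$ blocks drawn in Step_2 are $\ell$-admissible.

PROOF. Admissibility is determined by the signs of linear forms in the $\Delta n_0$ lengths. Each form compares a walk of $H$ heavy arcs with a possible list of $KL$ test legs, so there are $N^{O(1)}$ forms. Any $f$ linear forms in $m$ variables have at most $\sum_{i\le m}2^i\binom fi\le(2f+1)^m$ sign patterns, by the usual count of the faces of a hyperplane arrangement [14]. It therefore suffices to consider $2^{O(n_0\ln N)}$ assignments $\ell$, fixed before the candidates are drawn.

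For each of them, the number of admissible blocks is binomial with mean at most $rTN^{-\gamma}\le rn_0$. By the Chernoff bound, it exceeds $n_0\ln^2N$ with probability at most $2^{-n_0\ln^2N}$. A union bound completes the proof. □

### C. Planted Paths Have No Cheap Bypass

The jumps of the other demands create many new paths. We show that none of them offers an alternative to a planted path.

We group the legs of a candidate into *sites*. Each test leg is a site. The entry leg and the exit leg of one block in one layer together form a site. Different sites are independent.

A *transfer on a candidate* is a move from any of its vertices to any other. We use two kinds of generalized walks, each allowed at most $\tau$ transfers.

- A *coarse tour* consists of transfers, at most $KLD+h$ base edges, and arbitrary moves inside clusters.
- A *fine tour* consists of transfers and edges of the layers, where the edges have total cost at most $(1-\epsilon)D$ in each layer.

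Every fine tour is a coarse tour with at most $KLD$ base edges.

A candidate $C$ is *coarsely separated* if no coarse tour without transfers on $C$ joins two different sites of $C$. Let $\mathcal A$ be the set of coarsely separated candidates. A candidate $C\in\mathcal A$ is *separated* if no fine tour whose transfers are all on members of $\mathcal A\setminus\{C\}$ joins two different legs of $C$.

*Lemma 4.6:* With probability $1-o(1)$, Step_3 keeps at least $T/2$ candidates.

PROOF. By Markov's inequality, it suffices to show that a given candidate $C$ is discarded with probability $o(1)$. It has $O(h)$ vertices, so by Lemma 4.2 it visits only clean positions with probability $1-o(1)$.

A given vertex lies on $O(hN^\gamma)$ candidates in expectation. By the Chernoff bound and a union bound, the following holds with probability $1-o(1)$:
$$\text{from every vertex, transfers on the other candidates reach at most }N^{2\gamma}\text{ vertices}.\tag{11}$$
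Condition on the other candidates, and assume (11).

*Coarse separation.* One transfer leads from a cluster to at most $N^2$ clusters. By (2), coarse tours without transfers on $C$ lead from a given cluster to at most
$$(d+2)^{KLD+h+\tau}N^{2\tau}=O(N^{K+2\tau})$$
clusters. Given one site of $C$, each vertex of another site lies in a uniformly random one of the $N^{3\tau}$ clusters of its layer. Since $\tau>K$, we have $C\in\mathcal A$ with probability $1-o(1)$.

*Separation.* Condition also on the first cluster and the base letters of every leg of $C$. This determines $\mathcal A$, because coarse separation depends only on the clusters visited. Assume that $C\in\mathcal A$. Legs in different sites then cannot be joined. It remains to consider an entry leg and the exit leg of the same site.

Let $v$ be a vertex of the entry leg. Consider a fine tour, with transfers on $\mathcal A\setminus\{C\}$, from $v$ to a vertex $v'$ in a cluster visited by this site. We claim that it can be shortened to a fine tour from $v$ to $v'$ in which every transfer begins and ends in one site of its candidate.

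We process the tour from its beginning. Suppose that the first unprocessed transfer is on $C'$ and starts in site $S$ of $C'$. Let the *last* transfer on $C'$ end in site $S'$. Form a coarse tour from $S'$ to $S$ as follows:

1. Follow the rest of the tour to $v'$.
2. Move to $v$ through the clusters of the entry leg, using at most $h$ base edges.
3. Follow the initial part of the tour up to the transfer under consideration.

This coarse tour has no transfer on $C'$. Since $C'\in\mathcal A$, we get $S=S'$. Replace everything from the first to the last transfer on $C'$ by a single transfer. No other transfer on $C'$ remains, and we continue with the next transfer. This proves the claim.

The shortened tour stays in one layer. It has at most $LD+\tau$ moves, of which at most $(1-\epsilon)D$ are heavy edges and at most $\tau$ are transfers. By (2), (3) and (11), the number of possible vertices $v'$ is at most
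$$(2d+3)^{LD+\tau}\Delta^{(1-\epsilon)D}N^{2\gamma\tau}=O(N^{1-\epsilon/2}).\tag{12}$$
Given the entry leg and all previous conditioning, each vertex of the exit leg is uniform among the $N$ vertices of its cluster. So the two legs are joined with probability $O(h^2N^{-\epsilon/2})=o(1)$. There are only $rK$ such pairs of legs. □

*Lemma 4.7:* Every planted path $p$ is simple. No cheap walk joins two distinct vertices of $p$ without using an edge of $p$.

PROOF. A leg has cost $h(1+2\epsilon)\le2\epsilon D$. Its word is reduced, because consecutive letters are of different kinds. Since it visits only clean positions, it is simple. Different legs of a separated candidate are disjoint. Hence $p$ is simple.

Suppose that a walk as in the statement exists. Then there is a cheap path $p'$ that joins two distinct vertices of $p$ and has no edge or interior vertex on $p$. It has at most $\tau$ jumps, and each jump is a transfer on a kept candidate. So $p'$ is a fine tour with no transfer on the candidate of $p$. By separation, both ends of $p'$ lie on the same leg.

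Close $p'$ into a cycle $Z$ along this leg. All weights of $Z$ are at most $(1-\epsilon)D$. If $Z$ has no jump, its letters form a nonempty reduced word of cost at most $(1-\epsilon)D$ that fixes a clean position. This is impossible.

Otherwise, let $C'$ be a kept candidate with a jump on $Z$, and remove all jumps of $C'$ from $Z$. Each remaining piece is a fine tour whose transfers are on $\mathcal A\setminus\{C'\}$. As $C'$ is separated, each piece begins and ends on the same leg of $C'$. Now contract each leg of $C'$ to a vertex, so that its jumps form a path. The removed jumps form a nonempty closed walk in this path with no repeated edge. This is also impossible. □

### D. Proof of the Lower Bound

PROOF OF THEOREM 4.1. Fix an outcome of Algorithm 2 that satisfies Lemmas 4.5 and 4.6. Each layer is connected, since $\|\mathbf A-\mathbf J\|<1$, and a planted path meets all layers. So the network is connected.

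To remove loops and parallel edges, subdivide every edge into three edges, each with a third of its weights. Lemma 4.7 remains true, because a walk can leave a planted path only at an original vertex. The resulting network has $n=N^{O(1)}$ vertices. By (4), its demands are feasible.

Consider any $q$ metrics. Replacing infinite lengths by a sufficiently large number preserves all shortest paths of finite length, so we may assume that all lengths are finite. By summation, each metric gives positive lengths to the original heavy arcs.

Suppose that a demand with planted path $p$ is $((1-\eta)K/r,\ r)$-served by a route $p_1e_1\cdots p_r$. This route is cheap. Number the vertices of $p$ consecutively from $0$. Let block $i$ occupy the numbers from $\alpha_i$ to $\beta_i$, so that $\alpha_1=0$ and $\beta_{i-1}<\alpha_i$.

At each point of the route, define its *progress* as the number of the most recently visited vertex of $p$. By Lemma 4.7, the progress changes only when the route traverses an edge of $p$, and then it changes by one.

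Let $i$ be the first index such that the progress at the end of $p_i$ is at least $\beta_i$. It exists because the route ends at $\beta_r$. If $i>1$, the progress at the end of $p_{i-1}$ is less than $\beta_{i-1}$, and $e_{i-1}$ adds at most one. So in every case the progress at the start of $p_i$ is at most $\alpha_i$.

Thus $p_i$ traverses every edge of block $i$ in the forward direction. Since $p_i$ is a simple path, it contains the block as a subpath. The block is therefore a shortest path for one of the metrics, and it is admissible for that metric.

By Lemma 4.5, at most $qn_0\ln^2N$ demands are served. There are at least $T/2$ demands, so the fraction served is $O(qN^{-\gamma}\ln^2N)$. This is at most $qn^{-c}$ for a suitable constant $c>0$ and all large $N$. □

Taking $r=1$ shows that the guarantee of K-Approx is exactly optimal.

*Corollary 4.8:* Fix $K\ge2$ and a function $q(n)$ with $1\le q(n)\le n^{o(1)}$. The smallest constant $\alpha$ such that, in every $n$-vertex network, some $q(n)$ metrics $(\alpha,1)$-serve all feasible demands is $\alpha=K$.

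PROOF. K-Approx attains $K$ with one metric. Theorem 4.1 excludes every smaller constant. □

We note that Theorem 4.1 rests on no complexity assumption, and holds however much time is spent on choosing the metrics. It also applies to directed networks, since the two directions of an edge were given independent lengths throughout.

## V. Conclusions

For a fixed number $K$ of additive constraints, improving on the factor $K$ by a fixed margin can require polynomially many link metrics. This is so already for two constraints, such as cost and delay, in an undirected network. With $r<K$ segments, and any number of metrics from a sufficiently large constant up to a small power of $n$, the best worst-case factor lies between $K/r$ and $(1+\sqrt{K/r})^2$, up to an arbitrarily small relative error.

The lower bound is asymptotic. Its networks are very large and come from a probabilistic argument, so it does not predict the behavior of operational topologies. It concerns routes made of shortest paths, and does not apply to arbitrary forwarding tables. Three questions remain open: the best exponent $c$, the exact factor for $r\ge2$, and whether a few metrics can beat $K$ in restricted classes such as planar networks.
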